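\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Records from arbitrary partial comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider independent random variables with a common continuous distribution function and declare a record whenever a variable exceeds a prescribed nonempty set of its predecessors. Ganesan (2018) proved that these record events are independent if the comparison sets form a compatible chain. We treat all comparison sets. For finitely many record events, we bound the total variation distance from independence above and below in terms of one explicit sum over pairs of sets. The bounds match up to constants when the expected number of records is bounded, and they determine exactly when independence holds.

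We also show that the eigenvalues of the correlation matrix of the record indicators are always at least $1-\log 2$, and that this constant is best possible. From this we obtain the variance of the number of records up to absolute constants and a Berry--Esseen bound. The bound has optimal order for moving windows of arbitrarily varying lengths.

\vspace{0.1in}\noindent\textbf{Key words:} Records, partial comparisons, distance from independence, variance bounds, normal approximation.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60G70, 60C05; Secondary: 60E15, 60F05, 60F15.
\end{abstract}

\section{Introduction}

R\'enyi (1962) showed that the record events in a sequence of independent and identically distributed (i.i.d.) continuous random variables are mutually independent, and much of the theory of records rests on this fact (see Nevzorov (2001)). Ganesan (2018) considered a subsequence $\{n_t\}$ along which the variable with index $n_t$ is compared only with those indexed by a set $\cC(n_t)$ of earlier times. The main theorem of that paper says that independence survives if the sets are \emph{compatible}, that is, if $\cC(n_{t-1})\cup\{n_{t-1}\}\subseteq\cC(n_t)$ for every $t\ge2$.

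Compatibility means that an observation, once used, is never dropped. It fails for moving windows, and it can be destroyed by omitting a single comparison. In this paper we remove the assumption. Our main result (Theorem~\ref{thm_ind}) measures how far the record events are from being independent, for any choice of comparison sets. Theorem~\ref{thm_gap} shows that the variance of any linear combination of record indicators is at least a fixed fraction of its value under independence, and finds the best fraction. We then derive limit theorems for the number of records.

\subsection*{Distance from independence}

Let $X_1,X_2,\ldots$ be i.i.d.\ with a continuous distribution function $F$; no density is needed. Let $\cI$ be a nonempty set of indices, finite unless we say otherwise. For $i\in\cI$ let $\cC(i)\subseteq\{1,\ldots,i-1\}$ be a nonrandom, nonempty comparison set. (An empty set gives a sure event, which may be discarded.) These assumptions hold throughout. Put
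\[
A_i:=\Big\{X_i>\max_{u\in\cC(i)}X_u\Big\},\qquad S_i:=\cC(i)\cup\{i\},\qquad c_i:=\#S_i .
\]
By symmetry, $p_i:=\PP(A_i)=1/c_i$. We write $\xi_i:=\ind(A_i)$, and denote the number of records and its mean by
\[
R:=\sum_{i\in\cI}\xi_i,\qquad I:=\sum_{i\in\cI}p_i .
\]
For $i<j$ in $\cI$, define a sign $s_{ij}$ and a defect $d_{ij}$ by
\[
(s_{ij},d_{ij}):=\begin{cases}\big(-1,\ \#(S_i\setminus S_j)\big)&\text{if } i\in S_j,\\[2pt] \big(+1,\ \#(S_i\cap S_j)\big)&\text{if } i\notin S_j,\end{cases}
\]
and let
\[
\beta_{ij}:=\frac{d_{ij}}{\#(S_i\cup S_j)},\qquad \Delta:=\sum_{i<j}p_ip_j\beta_{ij}.
\]
The family $\{S_i\}$ is \emph{laminar} if any two of its members are nested or disjoint. This happens exactly when all the defects vanish. Finally, let $\zeta=(\zeta_i)_{i\in\cI}$ have independent Bernoulli coordinates with means $p_i$, and let $d_{TV}(\xi,\zeta):=\max_B|\PP(\xi\in B)-\PP(\zeta\in B)|$.

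\begin{Theorem}\label{thm_ind}
For any comparison sets, $\cov(\xi_i,\xi_j)=s_{ij}p_ip_j\beta_{ij}$ for $i<j$, and
\begin{equation}\label{tv}
\frac{\Delta}{4(1+48I)^2}\ \le\ d_{TV}(\xi,\zeta)\ \le\ 2\Delta .
\end{equation}
For any $i_1<\cdots<i_k$ in $\cI$,
\begin{equation}\label{prod}
\Big|\,c_{i_1}\cdots c_{i_k}\,\PP(A_{i_1}\cap\cdots\cap A_{i_k})-1\Big|\le k!\sum_{1\le a<b\le k}\beta_{i_ai_b}.
\end{equation}
For finite or infinite $\cI$, the following are equivalent: the record events are mutually independent; they are pairwise independent; the family $\{S_i\}$ is laminar.
\end{Theorem}

Compatible sets satisfy $S_{n_1}\subset S_{n_2}\subset\cdots$. All defects are then zero and (\ref{prod}) reduces to Theorem~1 of Ganesan (2018). The constant $2$ on the right of (\ref{tv}) is optimal, since equality holds whenever $\#\cI=2$. The exponent $2$ on the left cannot be lowered, because the example
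\begin{equation}\label{star}
\cI=\{2,\ldots,n+1\},\qquad \cC(i)=\{1\}\ \text{ for all } i,
\end{equation}
has $I=n/2$ and $\Delta=n(n-1)/24$.

The last assertion of Theorem~\ref{thm_ind} has combinatorial antecedents. Independence for laminar families is a restatement of the hook length formula for forests (Knuth (1973), Section 5.1.4). For transitive comparisons, where $i\in S_j$ implies $S_i\subseteq S_j$, Theorem~6.3 of Bj\"orner and Wachs (1989) says that $\PP(\bigcap_i A_i)\ge\prod_i p_i$, with equality only for laminar families. The main content of Theorem~\ref{thm_ind} therefore lies in the estimates. Upper bounds by sums of covariances are familiar for associated variables (Newman (1980)) and in Poisson approximation by monotone couplings (Barbour, Holst and Janson (1992)), and our upper bound is in the same spirit. Record indicators need not be associated, since their covariances take both signs.

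\subsection*{A universal variance bound}

The record events can be very far from independent, as (\ref{star}) shows. Their negative correlations, however, can cancel only a limited part of the variance. For integers $c\ge2$ let
\[
\gamma(c):=\frac1c\Big(1-\sum_{r=c}^{2c-1}\frac1r\Big).
\]

\begin{Theorem}\label{thm_gap}
For any comparison sets and any real numbers $\{a_i\}$,
\begin{equation}\label{gap}
\var\Big(\sum_{i}a_i\xi_i\Big)\ \ge\ \sum_i a_i^2\,\gamma(c_i)\ \ge\ (1-\log2)\sum_i a_i^2\var(\xi_i).
\end{equation}
For each $c\ge2$ the number $\gamma(c)$ is best possible, even among families with $c_i=c$ for all $i$. The infimum, over all families, of the least eigenvalue of the correlation matrix of $\xi$ equals $1-\log2$. Moreover $\var(R)\ge I/6$, and the constant $1/6$ is best possible.
\end{Theorem}

Records from partial comparisons are the local maxima of a random function on a directed acyclic graph. For undirected regular graphs, the variance and the normal approximation of the number of local maxima were studied by Baldi, Rinott and Stein (1989); see also Ghosh and Goldstein (2009). Theorem~\ref{thm_gap} has no counterpart in that setting, since a complete graph has exactly one local maximum.

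\subsection*{The number of records}

For $k\ge1$ define the overlap sum
\[
J_k:=\sum_{i_1,\ldots,i_k\in\cI}p_{i_1}\cdots p_{i_k}\,\frac{\#(S_{i_1}\cap\cdots\cap S_{i_k})}{\#(S_{i_1}\cup\cdots\cup S_{i_k})},
\]
in which indices may repeat. Thus $J_1=I$. Let $\Phi$ be the standard normal distribution function and put
\[
\kappa:=\sup_{t\in\mathbb{R}}\Big|\PP\Big(R-I\le t\sqrt{\var(R)}\Big)-\Phi(t)\Big| .
\]
The letter $C$ denotes absolute constants whose value may change.

\begin{Theorem}\label{thm_clt}
For any comparison sets,
\begin{equation}\label{clt}
\frac{I+J_2}{13}\le\var(R)\le I+J_2\qquad\text{and}\qquad \kappa\le C\,\frac{\sqrt{I+J_4}}{I+J_2}.
\end{equation}
\end{Theorem}

So $I+J_4=o((I+J_2)^2)$ is sufficient for asymptotic normality; we do not claim that it is necessary. Some condition is needed, because in example (\ref{star}) the ratio $R/n$ converges to the uniform variable $1-F(X_1)$.

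Now let $\cI=\{n_1<n_2<\cdots\}$ be infinite. Write $R_j$, $I_j$ and $J_2(j)$ for the values of $R$, $I$ and $J_2$ computed from $\{n_1,\ldots,n_j\}$.

\begin{Theorem}\label{thm_lln}
If $I_j$ stays bounded, then a.s.\ only finitely many records occur. If $I_j\to\infty$, then:\\
$(i)$ a.s.\ infinitely many records occur, whatever the comparison sets;\\
$(ii)$ $R_j/I_j\to1$ in probability if and only if $J_2(j)/I_j^2\to0$;\\
$(iii)$ $R_j/I_j\to1$ a.s.\ if $J_2(j)/I_j^2=O\big((\log I_j)^{-1-\epsilon}\big)$ for some $\epsilon>0$.
\end{Theorem}

The overlap sums are controlled by a simple counting condition. For $L\ge1$, call the family \emph{$L$-sparse} if for each $i\in\cI$ there are at most $Lc_i$ indices $j\in\cI$ with $c_j\le c_i$ and $S_j\cap S_i\ne\emptyset$.

\begin{Corollary}\label{cor_win}
For a finite $L$-sparse family,
\[
\frac I6\le\var(R)\le(1+2L)I\qquad\text{and}\qquad\kappa\le\frac{CL^{3/2}}{\sqrt I}.
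\]
For an infinite $L$-sparse family with $I_j\to\infty$, we have $R_j/I_j\to1$ a.s. Laminar families are $1$-sparse. The moving windows $\cC(i)=\{i-w_i,\ldots,i-1\}$ form a $2$-sparse family for every choice of the lengths $1\le w_i\le i-1$.
\end{Corollary}

This contains the strong law of Ganesan (2018). The window lengths need not be bounded, monotone or regular in any way. For fixed $L$ and $I\ge1$, the order $I^{-1/2}$ is exact: since $R$ is integer valued, the distribution function of its standardization is constant on an interval of length $\var(R)^{-1/2}$ containing the origin.

Section~\ref{pf1} contains the proof of Theorem~\ref{thm_ind} and Section~\ref{pf2} that of Theorem~\ref{thm_gap}. The results on the number of records are proved in Section~\ref{pf3}.

\section{Proof of Theorem~\ref{thm_ind}}\label{pf1}

We realize the record indicators on a Poisson process. Let $V:=\bigcup_iS_i$ and let $\eta$ be a Poisson process on $V\times(0,\infty)$ whose intensity $dz$ is counting measure times Lebesgue measure. We call $\{u\}\times(0,\infty)$ the line $u$. For nonempty $S\subseteq V$, let $\tau(S)$ be the height of the lowest point on the lines in $S$, and put $\tau_i:=\tau(S_i)$. The vector $(\tau(\{u\}))_{u\in V}$ has the law of $(-\log F(X_u))_{u\in V}$. We may therefore take $\xi_i$ to be the indicator that the lowest point on the lines in $S_i$ lies on line $i$. Ties between heights have measure zero and are ignored.

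For a functional $G=G(\eta)$, write $G^z:=G(\eta+\delta_z)$. Define the random sets
\[
B_i:=S_i\times(0,\tau_i),\qquad B_i^0:=\{i\}\times(0,\tau_i).
\]

\begin{Lemma}\label{lem_mecke}
If $G$ is bounded or nonnegative, then
\begin{equation}\label{mecke}
\EE G=\EE\int_{B_i}G^z\,dz\qquad\text{and}\qquad\EE(\xi_iG)=\EE\int_{B_i^0}G^z\,dz .
\end{equation}
If $0\le G^z\le G$ for all $z$, then for every $\cK\subseteq\cI$,
\begin{equation}\label{dom}
\EE\Big(G\prod_{l\in\cK}\xi_l\Big)\le\EE\Big(G\prod_{l\in\cK}\tau_l\Big).
\end{equation}
\end{Lemma}

\emph{Proof of Lemma~\ref{lem_mecke}}: The Mecke formula (see Last (2016)) states that
\[
\EE\sum_{z\in\eta}h(z,\eta-\delta_z)=\EE\int h(z,\eta)\,dz
\]
for measurable $h\ge0$. A point $z$ of $\eta$ belongs to $B_i(\eta-\delta_z)$ exactly when it is the lowest point on the lines in $S_i$. It belongs to $B_i^0(\eta-\delta_z)$ exactly when, in addition, it lies on line $i$. Taking $h=\ind(z\in B_i)G^z$ and $h=\ind(z\in B_i^0)G^z$ gives (\ref{mecke}) for $G\ge0$, and the bounded case follows by linearity.

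Adding a point to line $i$ cannot increase $G$, any $\tau_l$, or any $\xi_l$ with $l\ne i$. If $G'$ is a product of such factors, then (\ref{mecke}) gives $\EE(\xi_iG')\le\EE(\tau_iG')$. Replacing the indicators one at a time proves (\ref{dom}).\qed

Each $\tau(S)$ is exponential with rate $\#S$, so H\"older's inequality gives
\begin{equation}\label{holder}
\EE\big(\tau(W_1)\cdots\tau(W_k)\big)\le\frac{k!}{\#W_1\cdots\#W_k}
\end{equation}
for any nonempty $W_1,\ldots,W_k\subseteq V$. Also, $\xi_j$ is independent of the pair formed by $\tau_j$ and the points on the lines outside $S_j$. Hence
\begin{equation}\label{mass}
\EE\big(\xi_j\,\tau(S_i\cup S_j)\big)=\frac{p_j}{\#(S_i\cup S_j)}.
\end{equation}

All parts of Theorem~\ref{thm_ind} follow from the next identity, which has the same shape as the classical interpolation formula for Gaussian vectors. For $g:\{0,1\}^{\cI}\to\mathbb{R}$, let $\partial_ig(x)$ be the value of $g$ with $x_i$ set to $1$ minus its value with $x_i$ set to $0$.

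\begin{Lemma}\label{lem_int}
There are random vectors $Y^{ij}\in\{0,1\}^{\cI}$, $i<j$, with $Y^{ij}_i=Y^{ij}_j=0$, such that for every $g$,
\begin{equation}\label{interp}
\EE g(\xi)-\EE g(\zeta)=\sum_{i<j}s_{ij}\,p_ip_j\beta_{ij}\,\EE\,\partial_i\partial_jg(Y^{ij}).
\end{equation}
Moreover, for every $\cK\subseteq\cI\setminus\{i,j\}$,
\begin{equation}\label{ymom}
\EE\prod_{l\in\cK}Y_l^{ij}\le(\#\cK+2)!\prod_{l\in\cK}p_l .
\end{equation}
\end{Lemma}

\emph{Proof of Lemma~\ref{lem_int}}: Take $\zeta$ independent of $\eta$. As in Lindeberg's method, replace $\xi_i$ by $\zeta_i$ in increasing order of $i$. This gives
\[
\EE g(\xi)-\EE g(\zeta)=\sum_i\EE\big((\xi_i-p_i)G_i\big),
\]
where $G_i$ is $\partial_ig$ evaluated at the coordinates $\zeta_l$, $l<i$, and $\xi_l$, $l>i$. By (\ref{mecke}), applied conditionally on $\zeta$,
\begin{equation}\label{step}
\EE\big((\xi_i-p_i)G_i\big)=p_i\sum_{u\in S_i}\EE\int_0^{\tau_i}\big(G_i^{(i,x)}-G_i^{(u,x)}\big)\,dx .
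\end{equation}
Let $j>i$ and $u\in S_i$. Then $u\ne j$, so $\xi_j^{(u,x)}=\xi_j\big(1-\ind(u\in S_j,\ x<\tau_j)\big)$. Consequently
\begin{equation}\label{flip}
\xi_j^{(i,x)}-\xi_j^{(u,x)}=\xi_j\,\ind(x<\tau_j)\,\big(\ind(u\in S_j)-\ind(i\in S_j)\big).
\end{equation}
The last factor equals $s_{ij}$ for $u$ in a set $N_{ij}\subseteq S_i$ of size $d_{ij}$, and vanishes for the other $u\in S_i$.

Changing the coordinates $j>i$ one at a time, we get
\begin{equation}\label{tele}
G_i^{(i,x)}-G_i^{(u,x)}=\sum_{j>i}\big(\xi_j^{(i,x)}-\xi_j^{(u,x)}\big)\,\partial_i\partial_jg\big(y^{ij}(u,x)\big).
\end{equation}
Here coordinate $l$ of $y^{ij}(u,x)$ is $\zeta_l$ for $l<i$, is $\xi_l^{(i,x)}$ for $i<l<j$, is $\xi_l^{(u,x)}$ for $l>j$, and is zero for $l\in\{i,j\}$. Define a measure on $\{0,1\}^{\cI}$ by
\[
\nu_{ij}(\cdot):=\sum_{u\in N_{ij}}\EE\Big(\xi_j\int_0^{\tau(S_i\cup S_j)}\ind\big(y^{ij}(u,x)\in\cdot\,\big)\,dx\Big).
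\]
Since $\min(\tau_i,\tau_j)=\tau(S_i\cup S_j)$, relations (\ref{step})--(\ref{tele}) show that
\[
\EE g(\xi)-\EE g(\zeta)=\sum_{i<j}s_{ij}\,p_i\int\partial_i\partial_jg\,d\nu_{ij}.
\]
By (\ref{mass}), the total mass of $\nu_{ij}$ is $p_j\beta_{ij}$. Let $Y^{ij}$ have law $\nu_{ij}/(p_j\beta_{ij})$ if $d_{ij}>0$, and let $Y^{ij}=0$ otherwise. This proves (\ref{interp}).

For $l>i$, coordinate $l$ of $y^{ij}(u,x)$ is at most $\xi_l$. By (\ref{dom}), therefore,
\[
\int\prod_{l\in\cK}y_l\,d\nu_{ij}\le d_{ij}\Big(\prod_{l\in\cK,\,l<i}p_l\Big)\,\EE\Big(\tau(S_i\cup S_j)\,\tau_j\prod_{l\in\cK,\,l>i}\tau_l\Big).
\]
By (\ref{holder}) this is at most $(\#\cK+2)!\,p_j\beta_{ij}\prod_{l\in\cK}p_l$, which proves (\ref{ymom}).\qed

\emph{Proof of Theorem~\ref{thm_ind}}: Taking $g(x)=x_ix_j$ in (\ref{interp}) gives the covariance. Taking $g(x)=x_{i_1}\cdots x_{i_k}$ and using (\ref{ymom}) with $\#\cK=k-2$ gives (\ref{prod}). If $g$ is an indicator function, then $|\partial_i\partial_jg|\le2$, which gives the upper bound in (\ref{tv}). By the covariance formula, pairwise independence is equivalent to laminarity. Laminarity gives $\Delta=0$, and so mutual independence, for every finite subfamily.

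For the lower bound in (\ref{tv}) we use a damped quadratic test function. Put $\epsilon:=1/(1+48I)$, $\rho:=1-\epsilon$ and $|x|:=\sum_lx_l$, and let
\[
q(x):=\sum_{i<j}s_{ij}x_ix_j,\qquad g(x):=q(x)\,\rho^{|x|-2}.
\]
Write $m=|x|$, so that $|q(x)|\le\binom m2$. Since $\binom m2\epsilon^2\rho^{m-2}$ is a binomial probability, $|g|\le\epsilon^{-2}$. If $x_i=x_j=0$, a direct expansion gives
\[
\partial_i\partial_jg(x)=s_{ij}\rho^m-\epsilon\rho^{m-1}\big(\partial_iq(x)+\partial_jq(x)\big)+\epsilon^2\rho^{m-2}q(x).
\]
We have $1-\rho^m\le\epsilon m$, $|\partial_iq(x)|\le m$, $|\partial_jq(x)|\le m$ and $(m-1)\epsilon\rho^{m-2}\le1$. It follows that $|\partial_i\partial_jg(x)-s_{ij}|\le4\epsilon m$. By (\ref{ymom}), $\EE|Y^{ij}|\le6I$. Thus (\ref{interp}) yields
\[
2\epsilon^{-2}d_{TV}(\xi,\zeta)\ \ge\ \EE g(\xi)-\EE g(\zeta)\ \ge\ (1-24\epsilon I)\Delta\ \ge\ \frac\Delta2,
\]
as required.\qed

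\section{Proof of Theorem~\ref{thm_gap}}\label{pf2}

We return to the variables $X_u$ and write $X_W:=(X_u)_{u\in W}$. We use the Hoeffding decomposition (see Efron and Stein (1981)): on the square integrable functions of $X_V$, the operators
\[
\Pi_TG:=\sum_{W\subseteq T}(-1)^{\#(T\setminus W)}\,\EE(G\mid X_W),\qquad T\subseteq V,
\]
are orthogonal projections with mutually orthogonal ranges, and their sum is the identity. If $G$ depends only on $X_S$, then $\Pi_TG=0$ unless $T\subseteq S$.

Let $\Sym_T$ denote averaging over all permutations of the variables indexed by $T$. This is an orthogonal projection commuting with $\Pi_T$. Therefore
\[
P:=\sum_{T\subseteq V}\Sym_T\Pi_T\qquad\text{and}\qquad Q:=\mathrm{Id}-P
\]
are orthogonal projections, and $Q$ annihilates constants. The point of the proof is that $Q$ makes the record indicators orthogonal.

\begin{Lemma}\label{lem_q}
The variables $\{Q\xi_i\}_{i\in\cI}$ are orthogonal, and $\EE(Q\xi_i)^2=\gamma(c_i)$.
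\end{Lemma}

\emph{Proof of Lemma~\ref{lem_q}}: We have $Q\xi_i=\sum_{T\subseteq S_i}(\mathrm{Id}-\Sym_T)\Pi_T\xi_i$. The terms with $i\notin T$ vanish, because $\xi_i$ is symmetric in the variables indexed by $\cC(i)$. Every remaining set $T$ has largest element $i$. Different indices thus involve different sets $T$, which proves orthogonality.

Fix $i$ and write $S=S_i$, $c=c_i$. For $u\in S$ let $\chi_u:=\ind(X_u=\max_{v\in S}X_v)$, so that a.s.\ $\xi_i=\chi_i$ and $\sum_u\chi_u=1$. For proper subsets $W,T$ of $S$ let
\[
g_W:=\EE(\chi_u\mid X_W)\quad(u\in S\setminus W),\qquad h_T:=\Pi_T\chi_u\quad(u\in S\setminus T).
\]
These are symmetric functions that do not depend on the choice of $u$, and $m_k:=\EE h_T^2$ depends only on $k=\#T$. If $i\notin T$, then $\Sym_T\Pi_T\xi_i=h_T$. If $i\in T\subseteq S$, then $\sum_{u\in S}\Pi_T\chi_u=\Pi_T1=0$, and so
\begin{equation}\label{sym}
\Sym_T\Pi_T\xi_i=\frac1k\sum_{u\in T}\Pi_T\chi_u=-\frac{c-k}{k}\,h_T ,
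\end{equation}
where the right side is read as zero for $T=S$. Since $\binom{c-1}{k-1}\frac{c-k}k=\binom{c-1}k$, summing over $T$ gives
\begin{align}
\EE(P\xi_i)^2&=\frac1{c^2}+\sum_{k=1}^{c-1}\left[\binom{c-1}k+\binom{c-1}{k-1}\frac{(c-k)^2}{k^2}\right]m_k\nonumber\\
&=\frac1{c^2}+c\sum_{k=1}^{c-1}\binom{c-1}k\frac{m_k}k .\label{pnorm}
\end{align}

To evaluate the sum, let $\#W=w$ with $1\le w\le c-1$. Consider two record indicators whose sets have size $c$ and meet exactly in $W$, and whose own indices lie outside $W$. Given $X_W$ they are independent with common mean $g_W$, so their covariance is $\var(g_W)$. Since $g_W=\sum_{T\subseteq W}h_T$, the covariance formula of Theorem~\ref{thm_ind} gives
\[
\sum_{k=1}^w\binom wk m_k=\var(g_W)=\frac{w}{c^2(2c-w)} .
\]
Divide by $w$, sum over $w$, and use $\sum_{w=k}^{c-1}\frac1w\binom wk=\frac1k\binom{c-1}k$. The result is
\[
\sum_{k=1}^{c-1}\binom{c-1}k\frac{m_k}k=\frac1{c^2}\sum_{r=c+1}^{2c-1}\frac1r .
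\]
By (\ref{pnorm}), $\EE(P\xi_i)^2=\frac1c\sum_{r=c}^{2c-1}\frac1r$. Subtracting this from $\EE\xi_i^2=1/c$ completes the proof.\qed

\emph{Proof of Theorem~\ref{thm_gap}}: Since $Q$ is an orthogonal projection that annihilates constants, Lemma~\ref{lem_q} gives
\[
\var\Big(\sum_ia_i\xi_i\Big)\ge\EE\Big(\sum_ia_iQ\xi_i\Big)^2=\sum_ia_i^2\gamma(c_i).
\]
If $c_i=c$, then
\begin{equation}\label{ratio}
\frac{\gamma(c)}{\var(\xi_i)}=1-\frac1{c-1}\sum_{r=1}^{c-1}\frac1{1+r/c}.
\end{equation}
The number $r/c$ is the mean of the $r^{th}$ order statistic of $c-1$ independent uniform variables on $[0,1]$. By Jensen's inequality, the average in (\ref{ratio}) is at most $\int_0^1\frac{dx}{1+x}=\log2$. This proves (\ref{gap}).

We next show that $\gamma(c)$ is best possible. Start with the single index $c$ and the set $S=S_c=\{1,\ldots,c\}$. By the proof of Lemma~\ref{lem_q}, $P\xi_c$ is a linear combination of the functions $h_T$ with $T\subsetneq S$. Hence $P\xi_c=\sum_{W\subsetneq S}\alpha_Wg_W$ for some real numbers $\alpha_W$.

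For each $W\subsetneq S$ choose $N$ blocks of $c-\#W$ integers larger than $c$, with all the blocks, over all $W$, pairwise disjoint. For each block, add its largest element $j$ to $\cI$, let $S_j$ be the union of $W$ and the block, and put $a_j:=-\alpha_W/N$. Put $a_c:=1$. All the sets have size $c$. Given $X_S$, the new indicators are independent, and those attached to $W$ have mean $g_W$. As $N\to\infty$, therefore,
\[
\EE\Big(\sum_ja_j\xi_j-Q\xi_c\Big)^2\le\frac1N\sum_W\alpha_W^2\longrightarrow0\qquad\text{and}\qquad\sum_ja_j^2\longrightarrow1 .
\]
Thus $\var(\sum_ja_j\xi_j)/\sum_ja_j^2\to\gamma(c)$. The ratio (\ref{ratio}) tends to $1-\log2$ as $c\to\infty$, and the statement about eigenvalues follows.

Finally, $\sum_{r=c}^{2c-1}1/r$ decreases in $c$, so $c\gamma(c)\ge2\gamma(2)=1/6$ and $\var(R)\ge I/6$. For $\cI=\{2,\ldots,n+1\}$ and $\cC(i)=\{i-1\}$, we have $I=n/2$ and $\var(R)=\frac n4-\frac{2(n-1)}{12}=\frac{n+2}{12}$. So $1/6$ cannot be improved.\qed

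\section{Proof of Theorems~\ref{thm_clt} and~\ref{thm_lln} and Corollary~\ref{cor_win}}\label{pf3}

\emph{Proof of the variance estimate in (\ref{clt})}: For $i<j$ we have $s_{ij}d_{ij}=\#(S_i\cap S_j)-c_i\ind(i\in S_j)$. Summing the covariances in Theorem~\ref{thm_ind} gives
\[
\var(R)=I+J_2-2\sum_{j\in\cI}p_j\sum_{i\in S_j\cap\cI}\frac1{\#(S_i\cup S_j)} .
\]
The inner sum has at most $c_j$ terms, each at most $1/c_j$. Hence $J_2-I\le\var(R)\le J_2+I$. By Theorem~\ref{thm_gap}, $I+J_2\le\var(R)+2I\le13\var(R)$.\qed

For the normal approximation we use the Poisson process of Section~\ref{pf1} and write $D_zG:=G^z-G$. We need two standard inequalities, both of which can be found in Last (2016). The Poincar\'e inequality states that for square integrable $G$,
\begin{equation}\label{poinc}
\var(G)\le\EE\int(D_yG)^2\,dy .
\end{equation}
Next, let $U(z)=U(z,\eta)$ satisfy $\EE\int|U(z)|\,dz<\infty$, and let $G$ be bounded. The duality and isometry formulas for the Kabanov--Skorohod integral give
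\begin{equation}\label{skor}
\Big(\EE\int U(z)D_zG\,dz\Big)^2\le\EE G^2\cdot\EE\Big(\int U(z)^2dz+\iint\big(D_yU(z)\big)^2dy\,dz\Big)
\end{equation}
whenever the last expectation is finite.

Let $b_i$ and $b_i^0$ be the indicator functions of $B_i$ and $B_i^0$, and let $\theta_i:=c_i\tau_i$, a standard exponential variable. Then $\int b_i\,dz=\theta_i$ and $\int b_i^0\,dz=p_i\theta_i$. Adding a point $z\notin B_i$ leaves $\xi_i$ unchanged, while adding $z\in B_i$ turns $\xi_i$ into $b_i^0(z)$. Therefore
\[
D_zR=\sum_i\big(b_i^0(z)-\xi_ib_i(z)\big).
\]
Put $H(z):=\sum_i\big(b_i^0(z)-p_ib_i(z)\big)$. Since $\int H\,dz=0$, relation (\ref{mecke}) gives
\begin{equation}\label{ibp}
\EE\big((R-I)G\big)=\EE\int H(z)\,D_zG\,dz
\end{equation}
for bounded $G$. Define
\[
U_1(z):=H(z)\,D_zR,\qquad U_2(z):=|H(z)|\,D_zR .
\]
Both functions are bounded and vanish outside $\bigcup_iB_i$, whose measure is at most $\sum_i\theta_i$. In particular, $\int|U_1|\,dz=\int|U_2|\,dz$ has moments of all orders.

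\begin{Lemma}\label{lem_u}
For $U=U_1$ and for $U=U_2$, each of the quantities
\[
\EE\int U(z)^2dz,\quad \EE\iint\big(D_yU(z)\big)^2dy\,dz,\quad \EE\int\Big(\int|D_yU(z)|\,dz\Big)^2dy
\]
is at most $C(I+J_4)$.
\end{Lemma}

\emph{Proof of Lemma~\ref{lem_u}}: We first bound all three integrals pathwise by a single one. Define
\begin{align*}
M(z)&:=\sum_i(1+\theta_i)\big(b_i^0(z)+(\xi_i+2p_i)b_i(z)\big),\\
K(y,z)&:=\sum_i\big((\xi_i+p_i)b_i(y)b_i(z)+b_i^0(y)b_i(z)+b_i(y)b_i^0(z)\big),
\end{align*}
and let $N(y,z):=M(y)+M(z)$. The kernel $K$ is symmetric and satisfies
\begin{equation}\label{kbd}
K\le N\qquad\text{and}\qquad\int K(y,z)\,dy\le M(z).
\end{equation}
Since $N^3\le4M(y)^3+4M(z)^3$, it follows that $\iint KN^3\,dy\,dz\le8\int M^4dz$.

Adding a point $y\notin B_i$ changes none of $\xi_i$, $B_i$, $B_i^0$. Adding $y\in B_i$ shrinks the two sets and turns $\xi_i$ into $b_i^0(y)$. Hence
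\[
|D_yb_i^0(z)|\le b_i(y)b_i^0(z),\qquad|D_yb_i(z)|\le b_i(y)b_i(z),
\]
\[
|D_y(\xi_ib_i(z))|\le\big(b_i^0(y)+\xi_ib_i(y)\big)b_i(z).
\]
So $D_yH(z)$, $D_y|H(z)|$ and $D_yD_zR$ are all bounded in absolute value by $K(y,z)$. Moreover, $|H(z)|$ and $|D_zR|$ are at most $M(z)$. Thus $U^2\le M^4$, and the product rule $D(GG')=G\,DG'+G'\,DG+DG\,DG'$ gives
\[
|D_yU(z)|\le2M(z)K(y,z)+K(y,z)^2\le3K(y,z)N(y,z).
\]
Using (\ref{kbd}), and in the second line the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\iint\big(D_yU(z)\big)^2dy\,dz&\le9\iint KN^3\,dy\,dz\le72\int M^4dz,\\
\int\Big(\int|D_yU(z)|\,dz\Big)^2dy&\le9\int M(y)\int KN^2\,dz\,dy\le72\int M^4dz .
\end{align*}

It remains to show that $\EE\int M^4dz\le C(I+J_4)$. Write $M=M_1+M_2+2M_3$, where
\[
M_1:=\sum_i(1+\theta_i)b_i^0,\quad M_2:=\sum_i(1+\theta_i)\xi_ib_i,\quad M_3:=\sum_i(1+\theta_i)p_ib_i .
\]
The sets $B_i^0$ are disjoint, so $\EE\int M_1^4dz=\sum_ip_i\,\EE\big(\theta_i(1+\theta_i)^4\big)\le CI$.

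Expand $M_2^4$ as a sum over quadruples $(i_1,\ldots,i_4)$. For a given quadruple, let $\cK$ be the set of its distinct entries, and let $S_\cap$ and $S_\cup$ be the intersection and the union of the sets $S_l$, $l\in\cK$. Its contribution to $\EE\int M_2^4dz$ is
\[
\#S_\cap\cdot\EE\Big(\tau(S_\cup)\prod_{r=1}^4(1+\theta_{i_r})\prod_{l\in\cK}\xi_l\Big)\le C\,\frac{\#S_\cap}{\#S_\cup}\prod_{l\in\cK}p_l .
\]
Here we used (\ref{dom}) to replace each $\xi_l$ by $\tau_l=p_l\theta_l$, and then applied H\"older's inequality to the at most nine factors. Each $\cK$ arises from at most $4^4$ quadruples, so $\EE\int M_2^4dz\le C(J_1+J_2+J_3+J_4)$. The same expansion with H\"older's inequality alone gives $\EE\int M_3^4dz\le CJ_4$.

Finally, $J_k=\EE\int(\sum_ip_ib_i)^kdz$. Since $x^2$ and $x^3$ are at most $x+x^4$ for $x\ge0$, both $J_2$ and $J_3$ are at most $I+J_4$.\qed

The remaining step is Stein's method on the Poisson space, due to Peccati, Sol\'e, Taqqu and Utzet (2010). For its use with identities such as (\ref{ibp}), see Privault and Torrisi (2013) and Last, Molchanov and Schulte (2022). The treatment of the remainder by monotonicity is taken from Shao and Zhang (2019) and Lachi\`eze-Rey, Peccati and Yang (2020).

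\medskip
\emph{Proof of the bound on $\kappa$ in (\ref{clt})}: Let $\sigma^2:=\var(R)$ and $Z:=(R-I)/\sigma$, and fix $t\in\mathbb{R}$. By Lemma~2.3 of Chen, Goldstein and Shao (2011), the equation
\[
f'(w)-wf(w)=\ind(w\le t)-\Phi(t)
\]
has a bounded, absolutely continuous solution such that $|f'|\le1$, $|wf(w)|\le1$ and $wf(w)$ is increasing. The value $f'(t)$ is defined by the equation. The function $\psi(w):=wf(w)+\ind(w>t)$ is increasing, satisfies $|\psi|\le2$, and obeys $|f'(v)-f'(w)|\le|\psi(v)-\psi(w)|$. Hence for all real $w$ and $d$,
\[
|f(w+d)-f(w)-d\,f'(w)|\le d\,\big(\psi(w+d)-\psi(w)\big).
\]
Use this with $w=Z$ and $d=D_zR/\sigma$ in (\ref{ibp}), applied to $G=f(Z)$. With $\Gamma:=\int U_1\,dz$, we get
\[
\Big|\EE\big(Zf(Z)\big)-\sigma^{-2}\,\EE\big(f'(Z)\Gamma\big)\Big|\le\sigma^{-2}\,\EE\int U_2(z)\,D_z\psi(Z)\,dz .
\]
Taking $G=R$ in (\ref{ibp}) shows that $\EE\Gamma=\sigma^2$. Therefore
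\[
|\PP(Z\le t)-\Phi(t)|\le\sigma^{-2}\Big(\sqrt{\var(\Gamma)}+\EE\int U_2(z)\,D_z\psi(Z)\,dz\Big).
\]
By (\ref{poinc}), (\ref{skor}) and Lemma~\ref{lem_u}, the bracket is at most $C\sqrt{I+J_4}$. Since $\sigma^2\ge(I+J_2)/13$, the proof of Theorem~\ref{thm_clt} is complete.\qed

\emph{Proof of Theorem~\ref{thm_lln}}: The first assertion is the Borel--Cantelli lemma. Suppose from now on that $I_j\to\infty$.

For $(i)$, let $Z_i:=\PP(A_i\mid X_1,\ldots,X_{i-1})$. By L\'evy's conditional Borel--Cantelli lemma, a.s.\ infinitely many records occur on the event $\{\sum_iZ_i=\infty\}$. We show that this event has probability one by the argument of Jeulin (1982). The variable $Z_i=\min_{u\in\cC(i)}(1-F(X_u))$ is the minimum of $c_i-1$ uniform variables, so $\PP(Z_i\le\epsilon p_i)\le\epsilon$ for all $\epsilon>0$. Suppose that $E:=\{\sum_iZ_i\le a\}$ has probability $2\epsilon>0$ for some finite $a$. Then
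\[
a\ge\sum_i\EE\big(Z_i\ind(E)\big)\ge\sum_i\epsilon p_i\,\PP\big(E\cap\{Z_i>\epsilon p_i\}\big)\ge\epsilon^2\sum_ip_i=\infty,
\]
a contradiction.

For $(ii)$, relations (\ref{dom}) and (\ref{holder}) bound the $k^{th}$ factorial moment of $R_j$ by $k!\,I_j^k$. Thus $\EE R_j^3\le I_j+6I_j^2+6I_j^3$, and the variables $(R_j/I_j)^2$ are uniformly integrable. Convergence to $1$ in probability is then equivalent to $\var(R_j)/I_j^2\to0$. By (\ref{clt}), this is equivalent to $J_2(j)/I_j^2\to0$.

For $(iii)$, fix $\lambda>1$ and let $j_k$ be the first $j$ with $I_j\ge\lambda^k$, so that $I_{j_k}\le\lambda^k+1$. By (\ref{clt}), $\var(R_{j_k})/I_{j_k}^2=O(k^{-1-\epsilon})$. Chebyshev's inequality and the Borel--Cantelli lemma give $R_{j_k}/I_{j_k}\to1$ a.s. Both $R_j$ and $I_j$ are nondecreasing, so a.s.\ all limit points of $R_j/I_j$ lie in $[\lambda^{-1},\lambda]$. Now let $\lambda\downarrow1$ along a sequence.\qed

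\emph{Proof of Corollary~\ref{cor_win}}: Let $k\ge2$. At the cost of a factor $k!$, we may restrict the sum defining $J_k$ to tuples with $c_{i_1}\ge\cdots\ge c_{i_k}$. A term vanishes unless consecutive sets in the tuple meet, and it is at most
\[
p_{i_1}\cdots p_{i_k}\,\frac{c_{i_k}}{c_{i_1}}=p_{i_1}\cdot p_{i_1}p_{i_2}\cdots p_{i_{k-1}} .
\]
Given $i_r$, there are at most $L/p_{i_r}$ choices of $i_{r+1}$. Summing successively over $i_k,\ldots,i_2$ gives $J_k\le k!\,L^{k-1}I$. The bounds and the strong law now follow from Theorems~\ref{thm_gap}, \ref{thm_clt} and~\ref{thm_lln}.

To check sparsity, suppose that $S_j$ meets $S_i$ and $c_j\le c_i$. In a laminar family this forces $j\in S_j\subseteq S_i$, which leaves at most $c_i$ choices of $j$. For moving windows it forces $|j-i|<c_i$, which leaves fewer than $2c_i$ choices.\qed

\begin{thebibliography}{99}

\bibitem{brs} P. Baldi, Y. Rinott and C. Stein (1989). A normal approximation for the number of local maxima of a random function on a graph. In \emph{Probability, Statistics, and Mathematics: Papers in Honor of Samuel Karlin}, Academic Press, 59--81.

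\bibitem{bhj} A. D. Barbour, L. Holst and S. Janson (1992). \emph{Poisson Approximation}. Oxford University Press.

\bibitem{bw} A. Bj\"orner and M. L. Wachs (1989). $q$-Hook length formulas for forests. \emph{J. Combin. Theory Ser. A} \textbf{52}, 165--187.

\bibitem{cgs} L. H. Y. Chen, L. Goldstein and Q.-M. Shao (2011). \emph{Normal Approximation by Stein's Method}. Springer.

\bibitem{es} B. Efron and C. Stein (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9}, 586--596.

\bibitem{gan} G. Ganesan (2018). Records from partial comparisons and discrete approximations. arXiv:1806.07357.

\bibitem{gg} S. Ghosh and L. Goldstein (2009). Concentration of measures via size biased couplings. arXiv:0906.3886.

\bibitem{jeu} T. Jeulin (1982). Sur la convergence absolue de certaines int\'egrales. In \emph{S\'eminaire de Probabilit\'es XVI}, Lecture Notes in Math. \textbf{920}, Springer, 248--256.

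\bibitem{knu} D. E. Knuth (1973). \emph{The Art of Computer Programming, Vol. 3: Sorting and Searching}. Addison-Wesley.

\bibitem{lpy} R. Lachi\`eze-Rey, G. Peccati and X. Yang (2020). Quantitative two-scale stabilization on the Poisson space. arXiv:2010.13362.

\bibitem{last} G. Last (2016). Stochastic analysis for Poisson processes. In \emph{Stochastic Analysis for Poisson Point Processes}, Springer, 1--36. arXiv:1405.4416.

\bibitem{lms} G. Last, I. Molchanov and M. Schulte (2022). Normal approximation of Kabanov--Skorohod integrals on Poisson spaces. arXiv:2211.02009.

\bibitem{nev} V. B. Nevzorov (2001). \emph{Records: Mathematical Theory}. American Mathematical Society.

\bibitem{new} C. M. Newman (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} \textbf{74}, 119--128.

\bibitem{pstu} G. Peccati, J. L. Sol\'e, M. S. Taqqu and F. Utzet (2010). Stein's method and normal approximation of Poisson functionals. \emph{Ann. Probab.} \textbf{38}, 443--478.

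\bibitem{pt} N. Privault and G. L. Torrisi (2013). Probability approximation by Clark--Ocone covariance representation. \emph{Electron. J. Probab.} \textbf{18}.

\bibitem{ren} A. R\'enyi (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand} \textbf{8}, 7--13.

\bibitem{sz} Q.-M. Shao and Z.-S. Zhang (2019). Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} \textbf{47}, 61--108.

\end{thebibliography}

\end{document}
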